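# Memory versus Episode Length in Model-Free Reductions for Stochastic Parity Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free reduction from parity games to reachability games can be obtained by composing the unknown arena with a finite *priority tracker*, which reads only the priorities of the play and eventually names a winner. With $k$ priorities, the one-state tracker of Hahn et al. has episodes of about $n^k$ steps already on deterministic arenas with $n$ states. We determine how many tracker states it takes to shorten them. For integers $3\le\alpha\le k/9$ and $n$ sufficiently large in terms of $k$, a smallest tracker with error $1/3$ and expected episode length $n^\alpha$ on these arenas has $\alpha^{\Theta(k/\alpha)}$ states. The lower bound allows the tracker to toss coins and to offer choices to both players. We also show that this cost arises because the players see the tracker. If its state is hidden from them, then $O(k\cdot\min\{k,\log n\})$ states achieve episode length $O(n^{2+\gamma})$, for every fixed $\gamma>0$. Both constructions extend to stochastic arenas, with $n$ replaced by a bound that also depends on the least transition probability.

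**Keywords and phrases** Reinforcement learning, Stochastic games, Parity objectives, State complexity

## 1 Introduction

Reinforcement learning (RL) optimizes a scalar return from sampled episodes. An $\omega$-regular objective must therefore be translated into such a return before RL can be applied. Two features of the translation matter to the learner. One is the number of states it adds, which multiplies the size of the Q-table. The other is the length of the episodes, which determines how long the learner waits for feedback.

A *model-free* translation has no access to the transition structure. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [12] gave one for stochastic parity games, in the form required by minimax Q-learning [15]. With $k$ priorities, a move of priority $c$ ends the episode with probability $\varepsilon^{k-c}$, and the parity of $c$ names the winner. Related reductions with explicit probabilities are due to Chatterjee and Fijalkow [5] and to Berthon, Katoen, and Zhou [2]. Even on deterministic arenas with $n$ states, $\varepsilon$ must be of order $1/n$ or smaller, so episodes can last about $n^k$ steps.

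For Markov decision processes (MDPs), the high powers of $\varepsilon$ can be avoided by a nondeterministic automaton [11] or by a probabilistic *priority tracker* with $O(k)$ states [12]. That tracker fails in games, because the opponent can observe its state and adapt to it [12, Lemma 10]. Bozkurt et al. [3] identify the growth of the episodes as an obstacle to scalability and mitigate it by introducing priorities lazily. This leaves the question of whether some other small tracker gives short episodes in all games.

We show that none does, and we determine the trade-off. We allow any finite gadget that reads priorities, tosses coins, and offers choices to either player. Suppose that it approximates within $1/3$ the value of every deterministic game with $n$ states and $k$ priorities, with expected episode length at most $n^\alpha$. For integers $3\le\alpha\le k/9$ and $n$ large in terms of $k$, Section 3 shows that the least possible number of states is
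$$\alpha^{\Theta(k/\alpha)}.$$
Thus a fixed exponent $\alpha\ge3$ costs $2^{\Theta(k)}$ states. A tracker of size polynomial in $k$ improves the exponent of [12] by at most a constant factor.

The closest lower bounds concern the separating automata that arise from the work of Calude et al. [4]. Czerwiński et al. [9] prove a quasi-polynomial bound for nondeterministic safety automata that reject *every* losing word. Kozachinskiy and Vyalyi [13] only require correctness on small arenas, as we do, but their bound is for deterministic automata that decide within $O(n^{5/4})$ steps. Neither result covers coins or choices by both players. Our proof shares with [13] the aim of confusing two arenas with opposite winners, and with [9] a count by Pascal's rule. Its new step is a coupling that either prolongs the confusion or increases the entropy of the tracker's state. The recently reported polynomial-time algorithms for parity games (see [7]) take the arena as input and do not provide trackers.

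Section 4 shows that the lower bound fails when the players cannot see the tracker. It is then enough to report the highest priority in a random window of random scale. For fixed $\gamma>0$, this takes $O(k\cdot\min\{k,\log n\})$ states and has episode length $O(n^{2+\gamma})$ on deterministic arenas. The distinction parallels the one between white-box and oblivious adversaries in streaming [1].

Section 5 extends both constructions to stochastic arenas. All our results concern the values and episode lengths of reductions, rather than the sample complexity of a particular learner.

## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$ and assume $k\ge2$. The function $\log$ is binary, $H$ is Shannon entropy, and $h$ is the binary entropy function. We use the standard bound $h(x)\le2\sqrt x$.

### 2.1 Stochastic Parity Games

A *stochastic parity game* $\mathbb G$ has finitely many states, each owned by Min or Max. The owner of the current state chooses one of finitely many actions. The state-action pair determines a priority in $[k]$ and a distribution over successor states. The game is *deterministic* if all these distributions are point distributions.

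We call Min player $0$ and Max player $1$. Player $P$ wins a run if its highest recurring priority has parity $P$. In a *reachability game*, Max instead wins by reaching a designated sink. The value $\mathrm{Val}(\mathbb G,s)$ is the probability with which Max wins from $s$ under optimal play.

**Theorem 1** ([6, 8]). *In finite stochastic parity games and reachability games, the value exists, and each player has a positional strategy that is optimal from every state.*

An *end component* of an MDP is a nonempty set of state-action pairs that is closed under probabilistic successors and strongly connected. From any of its states, the controller can stay in it and almost surely use all its pairs infinitely often [10]. Distinct maximal end components (MECs) have disjoint sets of states.

### 2.2 Priority Trackers

**Definition 2** (Tracker). *A tracker $\mathcal T$ has a finite set $Q$ of states, an initial state $q_0$, and a finite game tree $\Delta(q,c)$ for all $q\in Q$ and $c\in[k]$. Each inner node of the tree belongs to Min, Max, or chance. Each leaf is labeled with a state in $Q$ or with a verdict, $0$ or $1$. The tracker is passive if all inner nodes belong to chance.*

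In the product $\mathbb G\times\mathcal T$, an arena move of priority $c$ is followed by a play of $\Delta(q,c)$, where $q$ is the current tracker state. A verdict ends the *episode*, and Max wants verdict $1$. Both players observe everything, so the product is a reachability game.

We say that $\mathcal T$ has *error $\delta$* and *episode length $L$* on $\mathbb G$ if the following hold for every state $s$:

- $|\mathrm{Val}(\mathbb G\times\mathcal T,(s,q_0))-\mathrm{Val}(\mathbb G,s)|\le\delta$;
- under every strategy pair, the expected number of arena moves from $(s,q_0)$ to a verdict is at most $L$.

A tracker may depend arbitrarily on $k$, $\delta$, and bounds on the size of the arena.

A passive tracker can also be *hidden*. Strategies then depend only on the run in the arena, and the error bound applies to both the upper and the lower value. Trackers are visible unless stated otherwise.

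### 2.3 Chains

A *$P$-block* is a nonempty word over $[k]$ whose highest letter has parity $P$. A *$P$-chain* is a concatenation of $P$-blocks. Let $\chi_P(w)$ be the largest number of blocks in a $P$-chain that is a factor of $w$. Similar chains underlie the algorithm of [4].

A *source* feeds letters to a passive tracker. It may observe the tracker, randomize, and stop.

**Definition 3** (Soundness). *A passive tracker is $(N,\delta)$-sound if, for each $P$ and every source, the following event has probability at most $\delta$: the verdict is $P$, and the word $w$ read up to the verdict has $\chi_P(w)<N$. For a hidden tracker, we require this only of sources that feed a fixed word. The tracker has length $L$ if it reads at most $L$ letters in expectation from every source.*

**Lemma 4.** *The following hold for passive trackers, visible or hidden.*

1. *An $(n,\delta)$-sound tracker of length $L$ has error $\delta$ and episode length $L$ on every deterministic game with at most $n$ states.*
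2. *An $(N,\frac12-\beta)$-sound tracker with $m$ states and length $L$ yields an $(N,\delta)$-sound tracker with $R^2m$ states and length $2RL$, where $R=\lceil\ln(1/\delta)/(2\beta^2)\rceil$.*

**Proof.** For the first claim, let the winner $P$ follow a positional winning strategy. A $(1-P)$-chain of $n$ blocks would visit the same state at two of its $n+1$ block boundaries. The opponent could repeat the enclosed cycle and win. Hence $\chi_{1-P}<n$ throughout the play, and soundness applies.

For the second claim, restart the tracker after each verdict until one verdict has occurred $R$ times. This takes at most $2R-1$ runs. Passing to a factor cannot increase $\chi_P$, so the event of Definition 3 requires the same event in at least $R$ runs. In each run it has conditional probability at most $\frac12-\beta$. The Azuma–Hoeffding inequality gives the claim. ∎

## 3 The Price of Short Episodes

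Let $M(n,k,\alpha)$ be the least number of states of a tracker that has error $1/3$ and episode length $n^\alpha$ on all deterministic games with at most $n$ states and priorities in $[k]$. This section proves the following theorem.

**Theorem 5** (Trade-off). *For all integers $3\le\alpha\le k/9$ and all $n$ sufficiently large in terms of $k$,*
$$\alpha^{\lfloor k/(9\alpha)\rfloor}\;\le\;M(n,k,\alpha)\;\le\;\alpha^{20k/\alpha}.$$
*The upper bound is achieved by a passive tracker.*

### 3.1 Lower Bound Theorem

A deterministic game is *one-sided* if one player owns every state and the other wins from every state. Such games suffice for the lower bound.

**Theorem 6.** *There is an absolute constant $C$ such that the following holds for all integers $\alpha\ge3$ and $n\ge k^{Ck}$. A tracker with error $1/3$ and episode length $n^\alpha$ on all one-sided games with at most $n$ states and priorities in $[k]$ has at least $\alpha^{\lfloor k/(9\alpha)\rfloor}$ states.*

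Fix such a tracker, and put $m=|Q|$ and $L=n^\alpha$. In Sections 3.1 and 3.2, the tracker returns to $q_0$ after each verdict, so that it can read arbitrarily many letters.

A *$P$-graph* is a finite directed graph with an entry and an exit. Its edges are silent or labeled with priorities, and every closed walk that contains a labeled edge must spell a $P$-block. A *graph pair* $\Gamma=(\Gamma_0,\Gamma_1)$ consists of a $0$-graph and a $1$-graph, called its *sides*. We write $|\Gamma|$ for the larger number of vertices.

A *response* on side $P$ assigns, to each edge labeled $c$ and each $q\in Q$, a pure strategy of player $P$ in $\Delta(q,c)$. Suppose that responses are fixed on both sides. A *driver* on side $P$ walks from the entry to the exit of $\Gamma_P$ in a bounded number of steps and feeds the labels to the tracker. It makes the tracker choices of player $1-P$, observes everything, and may randomize.

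A *plan* $\pi$ from $q$ is a pair of drivers, one on each side, that start with the tracker in $q$ and agree in:

- the distribution $\mathrm{end}(\pi)$ of the final tracker state;
- the expected number $\mathrm{len}(\pi)$ of letters fed;
- the expected number of verdicts $1$ minus the expected number of verdicts $0$.

If both sides consist of one edge with the same label, there is always a plan: each driver copies the response on the other side.

**Lemma 7.** *If $|\Gamma|\le n$, there are responses for which every plan $\pi$ from $q_0$ has $\mathrm{len}(\pi)\le3L$.*

**Proof.** Turn $\Gamma_P$ into a game whose states are its vertices, all owned by player $1-P$. An action follows a silent path and then one labeled edge. Add a self-loop of priority $P$ at every state. Every closed walk still spells a $P$-block, so the game is one-sided.

By Theorem 1, player $P$ has a positional strategy in the product that achieves verdict $P$ with probability at least $2/3$ from every $(v,q_0)$. Her choices in $\Delta(q,c)$ depend only on $q$, $c$, and the vertex just reached. They therefore define a response.

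Consider a driver on side $P$, and let $E$ be the expected number of episodes that it begins. Complete its last episode arbitrarily within the game. Conditional on the past, each episode has expected length at most $L$ and has verdict $P$ with probability at least $2/3$. Hence $\mathrm{len}(\pi)\le LE$, and the expected excess of verdicts $P$ over verdicts $1-P$ is at least $E/3$. Without the completion, this excess is at least $\mathrm{len}(\pi)/(3L)-1$. In a plan, the excesses on the two sides sum to zero. ∎

We say that $\Gamma$ *guarantees $u$ at rate $\theta$* if, for all responses and every $q\in Q$, there is a plan $\pi$ from $q$ with
$$H(\mathrm{end}(\pi))+\theta\cdot\mathrm{len}(\pi)\ge u .$$
The entropy is at most $\log m$, and Lemma 7 bounds the length. It remains to build a small graph pair with a large guarantee at a small rate. The inductive step is the next lemma, whose proof occupies Section 3.2.

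**Lemma 8.** *Let $B\ge1$, $\theta>0$, $u\le k$, and $D=\lceil4k^2B\rceil$. Suppose that the graph pair $X$ guarantees $u$ at rate $B\theta$. Suppose that $Y$ and $Z$ guarantee $y$ and $z$ at rate $\theta$, where $2^y+2^z\ge2^u$. Let $c_0$ be an even priority above all labels of $X,Y,Z$, and let $c_1=c_0+1<k$. Then some graph pair $\Gamma$ with labels at most $c_1$ guarantees $u-1/k$ at rate $\theta$, and*
$$|\Gamma|\le K\,\bigl(|X|+|Z|+D\,|Y|\bigr),\qquad K=O(k^3\log D).$$

**Proof of Theorem 6.** Let $s=\lfloor k/(9\alpha)\rfloor$. We may assume $s\ge1$. Put $B=(6kL)^{1/(2\alpha s)}$, and take $D$ and $K\ge1$ from Lemma 8.

For all $i,r,t\ge0$ with $j=i+r+t\le k/2$, we construct a graph pair $\Gamma(i,r,t)$. It has labels below $2j$ and size at most $2(3K)^jD^i$, and it guarantees
$$\log\binom{i+r}{i}-\frac jk\qquad\text{at rate } kB^{-t}.$$

- If $i=0$ or $r=0$, the guarantee is nonpositive, and a single vertex on each side suffices.
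- If $i,r\ge1$ and $t=0$, use one edge labeled $0$ on each side. Its plan has length $1$, and the rate is $k\ge\log\binom{i+r}i$.
- Otherwise, apply Lemma 8 with $c_0=2j-2$ and
$$X=\Gamma(i,r,t-1),\qquad Y=\Gamma(i-1,r,t),\qquad Z=\Gamma(i,r-1,t).$$
Pascal's rule gives $2^y+2^z=2^u$, and the size bound follows by induction.

Now take $i=s$ and $r=t=2\alpha s$, so that $j=(4\alpha+1)s\le k/2$. We have $B^s=(6k)^{1/(2\alpha)}\sqrt n$. Hence $\log D=O(\log(kn))$, and the graph pair has size at most $(k\log n)^{O(k)}\sqrt n$. This is at most $n$ when $n\ge k^{Ck}$ and $C$ is large enough.

Use the responses of Lemma 7. The rate is $kB^{-t}=1/(6L)$, so
$$\log m+\frac12\;\ge\;\log\binom{(2\alpha+1)s}{s}-\frac12 .$$
Therefore $m\ge(2\alpha+1)^s/2\ge\alpha^s$. ∎

Letting the tracker also read the owner of the current state does not avoid the bound. Suppose that such a tracker has error $1/4$ and episode length $L'$ on deterministic games with at most $3kn$ states. Split each move of an $n$-state one-sided game into three moves, labeled $(\mathrm{Min},0)$, $(\mathrm{Max},0)$, and $(\mathrm{Max},c)$. The original owner makes the actual choice in the first or second move. The resulting game needs at most $3kn$ states.

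Now compose the three tracker steps into one, and add a chance of $1/(12L')$ per step of ending the episode. The winner can still follow her strategy from the split game. We obtain an ordinary tracker with the same states, error $1/3$, and episode length $12L'$ on one-sided games, to which Theorem 6 applies.

### 3.2 Merging or Separating Distributions

**Example 9.** Suppose that the tracker has one state and that $D$ is even. On side $0$, toss a coin between $(Xc_0)^D$ and $c_1^D$. On side $1$, toss a coin between $(Xc_0c_1)^{D/2}$ and $(c_1Xc_0)^{D/2}$. Both sides use each ingredient $D/2$ times on average. Yet each side needs at most two copies of $X$, because its repetitions of $X$ can follow a loop of the correct parity.

A tracker with memory may notice this rearrangement. We therefore try to bring it to the same distribution after $Xc_0$ as after $c_1$. If we succeed, the rearrangement goes through. If we fail, we have found two almost disjoint distributions, and mixing them gains entropy.

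**Proof of Lemma 8.** Put
$$\eta=\frac1{2k},\qquad \omega_0=\frac{\eta^2}4,\qquad R=\Bigl\lceil\frac{\ln(2D)}{\omega_0}\Bigr\rceil,\qquad G=\lceil4\ln(2k^2)\rceil,\qquad p=\frac{2^y}{2^y+2^z}.$$

**The graphs.** We describe graphs by regular expressions, with a disjoint copy for each occurrence of a subexpression. Concatenation joins an exit to the next entry by a silent edge. Union $E+F$ and option $E?$ use silent edges, a fresh entry, and a fresh exit. The graph $E^*$ is $E?$ with a silent edge from the exit of $E$ back to its entry.

On side $P$, define a *heavy segment* and a *light segment* by
$$U_P=X_P\,c_0\,(Z_P?)^R,\qquad V_P=c_1\,(Y_P?)^R .$$
The *trial graphs* are
$$U_0^*+V_0^D\quad\text{on side }0,\qquad (U_1V_1)^*+(V_1U_1)^*\quad\text{on side }1 .$$
The graph $\Gamma_P$ consists of $G$ copies of its trial graph and a fresh exit. It is entered at the first copy. Every vertex of a copy has silent edges to the exit and to the entry of the next copy, if there is one.

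A closed walk either stays within one copy of $X_P$, $Y_P$, or $Z_P$, or goes around a new star. In the latter case, its highest label is $c_P$. So $\Gamma_P$ is a $P$-graph. Its size is $O(GR)\cdot(|X|+|Z|+D|Y|)$, as required.

**The drivers.** Fix responses and an initial tracker state. Each driver performs trials until one *succeeds* or all $G$ have failed, and then goes to the exit. A trial has at most $D$ rounds, each devoted to one segment. At the start of the trial, a fair coin selects one of two schedules, corresponding to the summands of the trial graph:

- on side $0$, all rounds are heavy or all rounds are light;
- on side $1$, the rounds alternate, beginning with a heavy or with a light one.

Fix a trial, a round $j$, and a type, heavy or light. On each side, exactly one schedule has this type in round $j$, and it uses a fixed copy of the segment. This pairs the copies of $X,Y,Z$ and the edges $c_0,c_1$ across the two sides. To *run* a paired copy means to execute its guaranteed plan from the current tracker state, for the responses restricted to that pair of copies. On a paired edge, each driver copies the other side's response.

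Suppose that round $j$ starts in tracker state $q$. Let $x$ be the plan from $q$ for the copies of $X$ in the heavy segment of this round.

If $H(\mathrm{end}(x))\ge u-\eta$, the round is a *shortcut*. A driver whose round is heavy runs $x$ and succeeds. A driver whose round is light fails the trial at once.

Otherwise the round is *regular*, and the guarantee of $X$ gives
$$\theta\cdot\mathrm{len}(x)\ge\eta/B. \tag{1}$$
A heavy round runs $x$ and feeds $c_0$. A light round feeds $c_1$. Then come at most $R$ *attempts*. An attempt runs the next copy of $Z$ in a heavy round, and the next copy of $Y$ in a light round.

Let $\nu_U$ and $\nu_V$ be the distributions of the tracker state after this run, for the heavy and the light type. Both are conditional on the round starting in $q$ and reaching this attempt. Put $\omega=\sum_{q'}\min\{\nu_U(q'),\nu_V(q')\}$.

- If $\omega<\omega_0$, the trial ends by *separation*. An independent coin declares success with probability $1-p$ in a heavy round and with probability $p$ in a light round.
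- Otherwise, a driver whose round has type $b\in\{U,V\}$ and who sees state $q'$ *merges* with probability $\min\{\nu_U(q'),\nu_V(q')\}/\nu_b(q')$. On merging, it skips the remaining attempts and starts the next round. If it does not merge, it makes the next attempt.

If $R$ attempts pass without merging or separation, the trial fails by *timeout*. If all $D$ rounds merge, the trial succeeds by *completion*.

**The drivers form a plan.** Whether a round is a shortcut does not depend on its type. Neither does whether an attempt separates. In any other attempt, the probability of merging in $q'$ is $\min\{\nu_U(q'),\nu_V(q')\}$ for both types. By induction on $j$, the probability that a trial reaches round $j$ in state $q$ is thus independent of the side and the schedule, given the state in which the trial starts. It follows that

> (∗) conditional on round $j$ starting in $q$, the round is heavy with probability $1/2$ on both sides.

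Given $j$, $q$, and the type, the two drivers execute the two halves of the same plans and toss coins with the same biases. They therefore agree in the joint distribution of the outcome and the resulting state, in expected length, and in expected verdict difference. Summing over rounds and trials shows that they form a plan $\pi$.

**Success is likely.** An attempt that does not separate merges with probability at least $\omega_0$. A trial thus times out with probability at most $D(1-\omega_0)^R\le1/2$. By (∗), shortcuts and separations succeed with probability $1/2$. So each trial succeeds with probability at least $1/4$, and all trials fail with probability at most $(3/4)^G\le\eta/k$.

**The guarantee.** Let $W$ record the last trial, its last round, the state in which that round started, the way the trial ended, and whether it succeeded. Conditioning does not increase entropy, so $H(\mathrm{end}(\pi))$ is at least the entropy of the final state given $W$. We show that each kind of success contributes at least $u-\eta$ times its probability.

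*Shortcut.* Given $W$, the final distribution is $\mathrm{end}(x)$, which has entropy at least $u-\eta$.

*Separation.* By (∗), given $W$, the last round is heavy with probability $1-p$, and the final distribution is $\nu=(1-p)\nu_U+p\nu_V$. The type can be guessed from the final state with error at most $\omega<\omega_0$. By Fano's inequality, its conditional entropy is at most $h(\omega_0)\le\eta$. Hence
$$H(\nu)\ge(1-p)H(\nu_U)+pH(\nu_V)+h(p)-\eta .$$
The distribution $\nu_U$ is a mixture of final distributions of guaranteed plans for $Z$, and $\nu_V$ is such a mixture for $Y$. Let $\lambda$ be the expected length of the last attempt, given $W$. Concavity of entropy yields
$$H(\nu)+\theta\lambda\ge(1-p)z+py+h(p)-\eta=\log(2^y+2^z)-\eta\ge u-\eta .$$

*Completion.* Here we count the letters fed by the plans $x$ in regular rounds, which have not been counted above. By (1) and (∗), each regular round contributes at least $\eta/(2B)$ to $\theta\cdot\mathrm{len}(\pi)$ in expectation. The expected number of regular rounds is at least $D$ times the probability of completion. Moreover, $D\eta/(2B)\ge k\ge u-\eta$.

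If $u\ge\eta$, adding the three contributions gives
$$H(\mathrm{end}(\pi))+\theta\cdot\mathrm{len}(\pi)\ge(u-\eta)(1-\eta/k)\ge u-2\eta=u-1/k .$$
If $u<\eta$, the guarantee is negative and holds trivially. ∎

### 3.3 A Matching Tracker

The upper bound follows the recursion with two precision parameters of Lehtinen, Parys, Schewe, and Wojtczak [14]. We apply it to a stream of priorities and replace counting by coin tosses, in the spirit of Morris [16].

**Theorem 10.** *For all integers $N,s\ge1$, there is a passive $(N,1/4)$-sound tracker with at most $\binom{k+2s}{2s}$ states and length $O_{k,s}(N^{2+k/s})$.*

**Proof.** Put $B=\lfloor N^{1/s}\rfloor+1$ and $\varepsilon=2^{-(k+2s)}/(4B)$. We define trackers $\mathcal T(c,i_0,i_1)$ that read letters at most $c$.

If $i_P=0$, the tracker reads one letter and gives verdict $P$. (The two indices will never both be zero.) If $c=-1$, it has one state and waits without reading. Otherwise, let $P$ be the parity of $c$. The tracker repeats the following round.

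1. Run the tracker with the same parameters, except that $i_P$ is lowered by one. If its verdict is $1-P$, this is the *result* of the round.
2. Otherwise, run $\mathcal T(c-1,i_0,i_1)$ until it gives a verdict or the letter $c$ arrives. The result is that verdict in the first case and $P$ in the second.

After each round, the result becomes the verdict with probability $\varepsilon$. The desired tracker is $\mathcal T(k-1,s,s)$.

**Size and length.** Rounds are not counted, so a state is just a leaf of the recursion tree. A path to a leaf lowers $c$ at most $k$ times and an index at most $2s$ times. Hence there are at most $\binom{k+2s}{2s}$ leaves, and the depth is at most $k+2s$. The expected number of rounds is at most $1/\varepsilon$. By induction, a tracker of recursion depth $d$ has length $(3/\varepsilon)^d$, which gives the stated bound.

**Soundness.** Fix a player $P'$. Say that $\mathcal T(c,i_0,i_1)$ *errs* if it gives verdict $P'$ after reading a word with $\chi_{P'}+1<B^{i_{P'}}$. We show by induction that a tracker of depth at most $d$ errs with probability at most $e_d=(2^d-1)\varepsilon B$. The base trackers never err.

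Call a round *faulty* if one of its two subtrackers errs. This has conditional probability at most $2e_{d-1}$. The verdict thus comes from a faulty round with probability at most $\varepsilon\cdot2e_{d-1}\cdot(1/\varepsilon)=2e_{d-1}$.

Suppose that the tracker errs with a verdict from a round that is not faulty. The result cannot be the verdict of a subtracker with the same index $i_{P'}$. So $P'=P$, and the round ended with the letter $c$. Moreover, its first subtracker gave verdict $P$ without erring, and therefore read a $P$-chain of $B^{i_P-1}-1$ blocks. Call a round with these two properties *full*.

In $B$ full rounds, each chain is followed by a letter $c$ before the next chain begins. The intervening factors, and the factor from the last chain to the end of its round, are therefore $P$-blocks. Together with the chains, they form a chain of $B^{i_P}$ blocks. An erring verdict of this kind must thus come from one of the first $B-1$ full rounds, which has probability at most $\varepsilon B$. The total is $2e_{d-1}+\varepsilon B=e_d$.

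Finally, $e_{k+2s}\le1/4$, and $\chi_{P'}<N$ implies $\chi_{P'}+1<B^s$. ∎

**Proof of Theorem 5.** The lower bound is Theorem 6. For the upper bound, apply Theorem 10 with $N=n$ and $s=\lceil4k/\alpha\rceil\le5k/\alpha$, and then Lemma 4. Since $2+k/s\le2+\alpha/4<\alpha$, the length is at most $n^\alpha$ for large $n$. The number of states is at most $(e(1+\alpha/8))^{2s}\le\alpha^{4s}\le\alpha^{20k/\alpha}$. ∎

## 4 Hidden Priority Trackers

The drivers of Section 3 observe the tracker after every step. Without this information, much smaller trackers are correct. Like the tracker for MDPs in [12], ours waits for a geometric time and then records the highest priority. It also draws at random the time scale on which it watches.

**Definition 11** (Window Tracker). *The window tracker with parameters $\varepsilon\in(0,1)$, $\rho>1$, and $J\ge1$ starts in a waiting state. At each letter, with probability $\varepsilon$, it opens a window that begins with this letter, and it draws $j\in[J]$ uniformly. After each letter of the window, it closes the window with probability $\rho^{-j}$. Its verdict is the parity of the highest letter in the window.*

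This tracker has $1+Jk$ states. Its analysis rests on an inequality about words.

Let $w=w_0\cdots w_{\ell-1}$ and $0\le c\le k$. Cutting $w$ after every letter that is at least $c$ partitions its positions into *$c$-intervals*. The $0$-intervals are singletons, and there is only one $k$-interval. Let $r_c(t)$ be the distance from position $t$ to the last position of its $c$-interval. Write $\varphi(r)=\sum_{i=1}^r1/i$.

**Lemma 12.** *If $t$ is a uniformly random position of $w$, then*
$$\mathbb E\sum_{c\in[k],\;c\equiv P\ (\mathrm{mod}\ 2)}\bigl(\varphi(r_{c+1}(t))-\varphi(r_c(t))\bigr)\le\ln(\chi_P(w)+1).$$

**Proof.** Let $\sigma_c(t)$ be the size of the $c$-interval of $t$. The average of $\varphi(0),\dots,\varphi(\sigma-1)$ is $\varphi(\sigma)-1$. We may therefore replace $r_c$ by $\sigma_c$ on the left-hand side.

We have $\varphi(b)-\varphi(a)\le\ln(b/a)$ for $1\le a\le b$, and $\prod_{c\in[k]}\sigma_{c+1}(t)/\sigma_c(t)=\ell$. By Jensen's inequality, the left-hand side is at most
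$$\ln\mathbb E\prod_{c\equiv P}\frac{\sigma_{c+1}(t)}{\sigma_c(t)}=\ln\sum_{t\in[\ell]}\;\prod_{c\not\equiv P}\frac{\sigma_c(t)}{\sigma_{c+1}(t)} .$$

The last sum is the expected number of positions that survive the following pruning. For $c=k-1,\dots,0$, consider each surviving $(c+1)$-interval. If $c\equiv P$, keep all its $c$-intervals. Otherwise keep one of them, chosen with probability proportional to its size.

Let $t<t'$ be survivors, and let $c$ be largest such that they lie in different $c$-intervals. Then $c\equiv P$, and the highest letter of $w_t\cdots w_{t'-1}$ is $c$. Consecutive survivors thus delimit the blocks of a $P$-chain. Hence there are at most $\chi_P(w)+1$ survivors. ∎

**Theorem 13.** *For all $\gamma\in(0,1]$, $\delta\in(0,1/3]$, and integers $N\ge2$, there is a hidden $(N,\delta)$-sound tracker with*
$$O_\gamma\bigl(k\cdot\min\{k,\log N\}\cdot\log^2(1/\delta)\bigr)\ \text{ states and length }\ O_\gamma\bigl(N^{2+\gamma}\log(1/\delta)\bigr).$$

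**Proof.** Consider the window tracker with
$$\rho\in\{1+\gamma/4,\;N^{\gamma/(4k)}\},\qquad J=\Bigl\lceil\frac{(2+\gamma)\ln N}{\ln\rho}\Bigr\rceil,\qquad\varepsilon=\frac{\gamma}{24N^{2+\gamma}} .$$
The first choice of $\rho$ gives $J=O_\gamma(\log N)$, and the second gives $J=O_\gamma(k)$. The expected size of the window is at most $\rho^{J-1}\le N^{2+\gamma}$, so the tracker has length $25N^{2+\gamma}/\gamma$. By Lemma 4, it suffices to show that both choices are $(N,\frac12-\frac\gamma{24})$-sound.

Fix $P$ and an input word. If the word is finite or reaches $\chi_P\ge N$, keep its longest prefix with $\chi_P<N$ and append the letter $1-P$ forever. Appending these letters does not increase $\chi_P$. We may therefore assume that the word is infinite and has $\chi_P<N$, and bound the probability of verdict $P$.

**Position of the window.** Let the window occupy the positions $t,\dots,t+D$. Draw an independent copy $t'$ of the geometric variable $t$, and let $w$ be the prefix of length $t+t'+1$. Given this length, $t$ is a uniform position of $w$, and $D$ is independent of both.

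The window reaches the last position of $w$ with probability $\Pr(t'\le D)\le\varepsilon\,\mathbb E[D+1]\le\gamma/24$. If it does not, and its highest letter is $c$, then $r_c(t)\le D<r_{c+1}(t)$.

**Size of the window.** For integers $0\le a\le b$, put $F=\varphi(b)-\varphi(a)$. We claim that
$$\Pr(a\le D<b)\le\frac{\min\{\rho F,\;F+\ln\rho\}}{J\ln\rho}. \tag{2}$$
Let $g(\lambda)=(1-\lambda)^a-(1-\lambda)^b$. The probability equals $\frac1J\sum_{j\in[J]}g(\rho^{-j})$. The function $g(\lambda)/\lambda=\sum_{i=a}^{b-1}(1-\lambda)^i$ is nonincreasing and has integral $F$ over $[0,1]$. Comparing the $j$-th term with the integral over $[\rho^{-j-1},\rho^{-j}]$ gives
$$\sum_jg(\rho^{-j})\le\frac{\rho F}{\rho-1}\le\frac{\rho F}{\ln\rho}.$$

For the other bound, the function $v\mapsto(1-\rho^{-v})^a$ is nondecreasing with values in $[0,1]$. If $I$ is its integral over $[0,J]$, then its sum over $[J]$ lies in $[I-1,I]$. The same holds with $b$ in place of $a$. Hence
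$$\sum_jg(\rho^{-j})\le1+\int_0^Jg(\rho^{-v})\,dv\le1+\frac F{\ln\rho}.$$
This proves (2).

Now sum (2) over $c\equiv P$, with $a=r_c(t)$ and $b=r_{c+1}(t)$, and apply Lemma 12. For either choice of $\rho$, verdict $P$ has probability at most
$$\frac\gamma{24}+\frac{\min\{\rho\ln N,\;\ln N+k\ln\rho\}}{J\ln\rho}\le\frac\gamma{24}+\frac{1+\gamma/4}{2+\gamma}\le\frac12-\frac\gamma{24}.\qquad∎$$

For large $n$, episode length $n^3$ on deterministic $n$-state games thus takes $2^{\Theta(k)}$ visible states, but only $O(k^2)$ hidden ones.

The exponent in Theorem 13 cannot be lowered below $2$, whatever the number of states. The word $(0^{n-1}1)^{n-1}$ occurs in an $n$-state cycle won by Max. Max can also produce it in a game won by Min, namely a path of $n$ states with forward edges of priority $1$ and self-loops of priority $0$. With error $1/3$, each verdict has probability at most $1/3$ on this word. So the episode length is at least $n(n-1)/3$.

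## 5 From Deterministic to Stochastic Arenas

In a stochastic arena, the losing player can obtain long chains by luck. We bound how long they are likely to be. Let $\mathbb G$ have $n$ states and least positive transition probability $p$. Write $\mathrm{Val}_1=\mathrm{Val}$ and $\mathrm{Val}_0=1-\mathrm{Val}$.

**Lemma 14.** *Let $\ell\ge1$, $\delta\in(0,1/2]$, and $\Lambda=\ln(\ell nk/\delta)$. Let player $P$ follow an optimal positional strategy from $s$. Against every opponent, with probability at least $\mathrm{Val}_P(\mathbb G,s)-\delta$, the word of the first $\ell$ priorities satisfies*
$$\chi_{1-P}<(2/p)^{n+k}(2\Lambda)^k .$$

**Proof.** Consider the opponent's MDP. Let $S_{\rm bad}$ consist of the states of end components whose highest priority has parity $1-P$. The opponent wins almost surely from these states. By optimality, the run avoids $S_{\rm bad}$ with probability at least $\mathrm{Val}_P(\mathbb G,s)$.

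We build a tree whose nodes $(S',E')$ consist of a set of states and a set of state-action pairs. The root has the states outside $S_{\rm bad}$ and all their pairs. A node has one child for each MEC formed by pairs of $E'$. The child has the states of the MEC and all its pairs except those of highest priority. This priority has parity $P$ and decreases along a branch. Hence a branch has at most $\lceil k/2\rceil+1\le k$ nodes, and the tree has at most $nk$ nodes.

Fix a node. Its *classes* are the state sets of its MECs and the remaining singletons of $S'$. Let $d$ be their number. A pair of $E'$ is *transient* if it lies in no MEC of the node.

Every nonempty family of classes contains a class all of whose transient pairs can leave the union of the family. Otherwise, choosing in each class a transient pair that stays in the union would produce an end component containing a transient pair. By removing such classes one at a time, we can number the classes so that every transient pair has a successor in an earlier class or outside $S'$.

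The other pairs of $E'$ do not change the class. So, from any point, with probability at least $p^d$ the run uses at most $d$ more transient pairs before leaving $E'$. Put $\tau=d\lceil\Lambda p^{-d}\rceil$. From a given time, the run uses more than $\tau$ transient pairs without leaving $E'$ with probability at most $e^{-\Lambda}$. By a union bound, with probability at least $1-\delta$ this happens for no node and no starting time below $\ell$. Assume this is the case.

Let $f$ be the largest number of blocks in a $(1-P)$-chain that lies within the first $\ell$ moves and uses only $E'$. Let $f'$ be the maximum of the same quantity over the children, or $0$ at a leaf. At most $\tau$ blocks of the chain contain a transient pair. The others form at most $\tau+1$ chains, each inside one MEC. These chains avoid the highest priority of their MEC, because it has parity $P$. Therefore
$$f+1\le(\tau+1)(f'+1)\le2\Lambda(2/p)^d(f'+1).$$
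A child with state set $S''$ satisfies $d\le|S'|-|S''|+1$, and $d\le|S'|$ holds at a leaf. So the numbers $d$ along a branch sum to at most $n+k$. Multiplying along a branch bounds $f$ at the root, which proves the claim for runs that avoid $S_{\rm bad}$. ∎

**Theorem 15.** *Let $\delta\in(0,1/3]$, and consider a passive $(N,\delta)$-sound tracker of length $L$, visible or hidden. It has error $3\delta$ and episode length $L$ on $\mathbb G$, provided that*
$$N\ge(2/p)^{n+k}\bigl(2\ln(\lceil L/\delta\rceil\,nk/\delta)\bigr)^k .$$

**Proof.** Let $P$ follow an optimal positional strategy of $\mathbb G$, and put $\ell=\lceil L/\delta\rceil$. An opponent who sees the tracker can be simulated by a randomized strategy in $\mathbb G$, so Lemma 14 applies. The episode exceeds $\ell$ moves with probability at most $\delta$. A verdict $1-P$ on a word with $\chi_{1-P}<N$ has probability at most $\delta$. Thus the verdict is $P$ with probability at least $\mathrm{Val}_P(\mathbb G,s)-3\delta$, and this holds for both players. ∎

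The trackers of Theorem 10, amplified by Lemma 4, and those of Theorem 13 have length polynomial in $N$. For every game and every $\delta$, the condition of Theorem 15 therefore holds for all large $N$. Their numbers of states stay bounded as $N$ grows.

## 6 Conclusion

For $3\le\alpha\le k/9$ and large $n$, episodes of length $n^\alpha$ on deterministic $n$-state parity games cost $\alpha^{\Theta(k/\alpha)}$ states in a visible tracker that reads priorities. Offering choices to the players does not change this trade-off. The failure of the small tracker for MDPs in games, observed in [12], is thus unavoidable. It is caused by the players' view of the tracker, since $O(k^2)$ hidden states give almost quadratic episodes.

A hidden tracker gives a return that is not Markovian in the players' observations, so minimax Q-learning does not apply to it directly. Finding a model-free learner that exploits it remains open. So does the trade-off for trackers that also read the names of states and actions.
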